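# How Many Pending Contexts Must a Generalized Linear Bandit Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear contextual bandit with delayed rewards, the agent normally stores each context until its reward arrives. We ask how many contexts must be stored in this way. For iid contexts in dimension $d$, we show that $\tilde O(d^2)$ over the entire horizon $T$ suffice for expected regret $\tilde O(d\sqrt T)+O(\mu)$. Here $\mu$ is the mean delay, and the delays may depend on one another arbitrarily. If the link has $s+1$ bounded derivatives, $\tilde O(d^{1+1/s})$ stored contexts suffice, at an additive cost polynomial in $d$. The limiting exponent is sharp: for every $\alpha>0$, there are smooth links for which storing only $c_\alpha d/\log T$ contexts forces regret $\Omega(T^{1-\alpha})$.

## 1 Introduction

Personalized services learn by comparing what they offered to a user with how that user responded. Contextual bandits formalize this process, and generalized linear models are a standard choice when the response is a click or a purchase. Such responses can take weeks to arrive [2]. Blanchet, Xu and Zhou [1] studied the resulting delayed problem, with an analysis built on the number $G_t$ of rewards missing at round $t$.

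Their information structure contains an easily overlooked assumption. For each missing reward, the agent holds an *incomplete information tuple*, so that the reward can later be joined to its context. Thus $G_t$ also counts the users who are being tracked, and every user is tracked at some point. Storage costs, privacy rules or lack of consent may prevent this. We therefore ask how many incomplete tuples are really needed.

### 1.1 Related Work

The bounds in [1] contain a delay term of order $\sqrt{\mu dT}$. Howson, Pike-Burke and Filippi [9] obtain $\tilde O(d\sqrt T+d^{3/2}\mu)$, without assuming iid contexts. Yang et al. [19] derive additive delay terms from batched algorithms. Schlisselberg, Zhang and Mansour [16] prove dimension-free delay terms for linear bandits with a fixed action set. All these methods join each reward they use to its feature vector. Ryabchenko, Attias and Roy [15] limit the number of tracked rounds in adversarial online learning. Their model has no contexts, and untracked rewards are lost.

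The closest work is by Hanna, Yang and Fragouli [7, 8]. With a linear link, the value of a policy is linear in its mean feature vector. They deduce that $\tilde O(d\sqrt T)$ regret is possible without transmitting any context when the context distribution is known. A nonlinear link destroys this identity. In offline advertising data, Diemert et al. [5] found empirically that a small unaggregated sample makes aggregate reports much more useful.

Several of our tools are borrowed. The streaming design follows [20, 21], and its analysis adapts arguments of [14, 21]. Kashin representations were used for statistical queries in [6]. Misspecification proportional to the gap was studied in [12]. Our bias correction builds on the jackknife and the iterated bootstrap [10, 11]. The hard link uses the moment-matching idea behind statistical query lower bounds for halfspaces [3, 4].

### 1.2 Our Contributions

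We call a stored incomplete tuple a *record*.

First, we give a polynomial-time algorithm that makes $\tilde O(d^2)$ records in total and has regret $\tilde O(d\sqrt T)+O(\mu)$ (Theorem 1). It stores $\tilde O(d^3)$ real numbers however long the delays are. It needs neither the context distribution nor an eigenvalue condition on it. For iid contexts, it also removes the factor $d^{3/2}$ from the delay term of [9].

Second, we show that order $d/\log T$ records can be necessary for any fixed polynomial improvement over linear regret (Theorem 2). We also show that the rate $d\sqrt T$ cannot be improved with $T/d$ records or fewer (Theorem 3).

Third, we reduce the number of records to $\tilde O(d^{1+1/s})$ for links with $s+1$ bounded derivatives (Theorem 4). This applies, for every $s$, to the logistic, probit and exponential links. Over smooth links, the threshold between nearly linear and $\sqrt T$ regret is therefore $d^{1+o(1)}$ records, up to logarithmic factors.

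## 2 Problem Setup

We write $\|x\|_U=(x^\top Ux)^{1/2}$ and $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides powers of $\log(KdT)$.

### 2.1 Generalized Linear Contextual Bandits

At round $t$ the agent sees a context $c_t=(x_{t,a})_{a\in[K]}$, with $x_{t,a}\in\mathbb R^d$ and $\|x_{t,a}\|\le1$. It chooses an action $a_t$ and earns $Y_t=y_{t,a_t}$. The pairs (context, reward vector) are iid, rewards lie in $[0,1]$, and $\mathbb E[y_{t,a}\mid c_t]=g(x_{t,a}^\top\theta)$. The link $g$ is known and $\theta$ is unknown. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a g(x_{t,a}^\top\theta)-g(x_{t,a_t}^\top\theta)\Big).$$

**Assumption 1 (link of order $s\ge1$).** We have $\|\theta\|\le d$. On $\mathbb R$, $\dot g\ge\kappa>0$ and $|g^{(j)}|\le L$ for $1\le j\le s+1$.

If the scores $x^\top\theta$ lie in a known bounded interval, $g$ may be modified outside it. The logistic, probit and exponential links then have every order.

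### 2.2 The Delay and Record Model

The pair $(t,Y_t)$ arrives at the end of round $t+D_t$.

**Assumption 2 (delays).** The sequence $(D_t)$ takes values in $\{0,1,\dots,\infty\}$. It is independent of the contexts, the rewards and the agent's randomness, and is otherwise arbitrary.

Let $G_t=\sum_{i<t}\mathbb I\{i+D_i\ge t\}$ and $G_T^*=\max_{t\le T}G_t$. We measure the delays by
$$\mu_T=\min\Big\{\mathbb E G_T^*,\ \sum_{k=0}^{T-1}\sup_t\mathbb P(D_t>k)\Big\}.$$
For identically distributed delays, $\mu_T$ is at most their mean, whatever their dependence.

**Information structure.** Before seeing $c_t$, the agent declares the round to be of one of two types.

- In a *survey round*, it may retain the context and action, but it never sees the reward.
- In a *feedback round*, it commits to a randomized rule mapping the context to an action and a flag. If the flag is raised, it keeps the *record* $(t,c_t,a_t)$. Otherwise it forgets the context, the action and the rule's coin flips. In both cases it later receives $(t,Y_t)$.

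An *$N$-record agent* makes at most $N$ records in $T$ rounds. Taking $N=T$ recovers the information structure of [1].

## 3 Forgetful Elimination (FE) for GLCB

In the upper bounds we take $\kappa=1$. This loses nothing: assume $\kappa\le1$ and replace $(\theta,g)$ by $(\kappa\theta,g(\cdot/\kappa))$. Any two features of a context then satisfy $|(x_a-x_b)^\top\theta|\le1$.

Constants $C,C_1$ depend only on $s,\kappa,L$. We set $\ell=\lceil C_0\log(2KdT)\rceil$, where $C_0$ is large in terms of these constants. "With high probability" (whp) means with failure probability at most $C(KdT)^Ce^{-\ell}$.

### 3.1 Slopes and Widths

For two actions $a,b$, put $z=x_a-x_b$. Then
$$g(x_a^\top\theta)-g(x_b^\top\theta)=\psi_\theta\,z^\top\theta,\qquad \psi_\vartheta=\int_0^1\dot g\big((x_b+uz)^\top\vartheta\big)\,du\in[1,L].$$
If the agent knew the slope $\psi_\theta$, it could compensate for it when acting, and average rewards would give linear measurements of $\theta$. We use records only to estimate this slope. A slope error is multiplied by the gap $z^\top\theta$, which shrinks as actions are eliminated. The required slope accuracy therefore depends only logarithmically on $T$.

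The algorithm maintains active sets $A(c)\subseteq[K]$, widths $w(c)\in[0,1]$, and a number $\epsilon$ intended to bound $\mathbb Ew$. For a positive definite matrix $U$, define
$$\sigma_U(c)=\max_{a,b\in A(c)}\|x_a-x_b\|_{U^{-1}},\qquad \tau_U(c)=\sigma_U(c)+d\,w(c)/\epsilon .$$
Let $z_U(c)=x_a-x_b$ for a maximizing pair. We read $0/0$ as $0$.

Let $J$ be the power of two in $[2d,4d)$. Kashin's theorem (Appendix B) gives a universal constant $\Lambda$ and vectors $f_1,\dots,f_J$ with $\sum_jf_jf_j^\top=I$ such that, for $\|y\|\le1$,
$$y=\Lambda d^{-1/2}\sum_jq_j(y)f_j,\qquad |q_j(y)|\le1. \tag{1}$$

### 3.2 Algorithm: FE-GLCB

**Input:** a calibration routine, and a multiple $n_1$ of $4$ with $n_1\ge4d^2\ell^2$.

**Initialization:** $A\equiv[K]$, $w\equiv1$, $\epsilon=1$.

Phase $m=1,2,\dots$ consists of *stages* of $n=n_m=2^{m-1}n_1$ rounds each.

1. **Survey.** Play arbitrary active actions for one stage of survey rounds, with contexts $c_1,\dots,c_n$. Start from $U_1=V_0=I/(nd^2)$ and set
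$$V_i=V_{i-1}+\frac{z_{U_i}(c_i)z_{U_i}(c_i)^\top}{n\,\tau_{U_i}(c_i)}.$$
Let $U_{i+1}=V_i$ if $\det V_i>2\det U_i$, and $U_{i+1}=U_i$ otherwise. Put $V=V_n$. A *design draw* for a new context picks $i\in[n]$ uniformly and computes $(a,b,z,\tau)$ from $U_i$.

2. **Calibrate.** Run the calibration routine. It returns a function $\omega$ of the design draw, meant to approximate $1/\psi_\theta$, with $|\omega|\le\Omega$ for a constant $\Omega$.

3. **Probe.** Run one feedback stage with no records. Assign its rounds to bins $(j,\pm)$, $j\in[J]$, by a pairwise independent uniform hash of the time stamp. In bin $(j,\pm)$, make a design draw and play $a$ with probability
$$\tfrac12\big(1\pm q_j(y)\big),\qquad y=\frac{\omega V^{-1/2}z}{\Omega\tau},$$
and $b$ otherwise. With $\bar Y_{j,\pm}$ the average reward in a bin, set
$$\hat\theta=\Omega\Lambda d^{-1/2}V^{-1/2}\sum_j(\bar Y_{j,+}-\bar Y_{j,-})f_j .$$

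4. **Eliminate.** Let $\beta=C_1\sqrt{\ell/n}+\epsilon/(72d\ell)$. Remove $a$ from $A(c)$ if $(x_b-x_a)^\top\hat\theta>\beta\sigma_V(c)$ for some $b\in A(c)$. With $\sigma_V$ computed before the removal, update
$$w\leftarrow\min\{w,2\beta\sigma_V\},\qquad \epsilon\leftarrow\min\{\epsilon,\ 18d\ell\beta+n_1/n\}.$$

Each feedback stage uses only the first $n/2$ of its rewards to arrive, with ties broken by time stamp. It is *late* if fewer have arrived by its end. A phase is *skipped* if one of its stages is late, or if a bin receives fewer than $n/(8J)$ of the rewards used. The agent then finishes the phase with arbitrary active actions and leaves $A,w,\epsilon$ unchanged.

Note that $\|y\|\le1$ because $U_i\preceq V$. Also, $n\epsilon\ge n_1$ in every phase, by induction.

**Basic calibration.** Take $N_0=d^2\ell^4$ and $n_1=4N_0$, and run one feedback stage. In each round, make a design draw, play $a$ or $b$ by a fair coin, and record with probability $N_0w/(n\epsilon)$. Stop recording after $3N_0$ records. Let $\hat\vartheta$ maximize the quasi-likelihood
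$$\sum_t\Big(Y_tX_t^\top\vartheta-\int_0^{X_t^\top\vartheta}g\Big)$$
over $\|\vartheta\|\le d$. Here $X_t$ is the played feature, and the sum runs over the recorded rounds whose rewards are used. Return $\omega=1/\psi_{\hat\vartheta}$, with $\Omega=1$.

### 3.3 Preliminary Analysis

Write $\bar{\mathbb E}$ for expectation over a fresh context and its design draw. Let $H=\bar{\mathbb E}[zz^\top/\tau]$.

**Proposition 1 (properties of the design).** We always have $\log(\det V/\det V_0)\le d\ell$. If $\mathbb Ew\le\epsilon$, then whp:

1. $\mathbb E\sigma_V\le9d\ell$;
2. $H\preceq4V$;
3. $\|(H-V)\theta\|_{V^{-1}}\le4\sqrt{\ell/n}$.

Define a measure on design draws by $\nu(S)=\bar{\mathbb E}[w\mathbb I_S]/\epsilon$, and let $\Delta=\omega\psi_\theta-1$. Consider a calibration routine that uses a constant number of stages and plays only active actions. We call it *accurate* if, whenever $\mathbb Ew\le\epsilon$ and no stage is late, each fixed $\phi\in L^2(\nu)$ satisfies
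$$\Big|\int\phi\,\Delta\,d\nu\Big|\le\frac{\|\phi\|_{L^2(\nu)}}{144\sqrt d\,\ell}\quad\text{whp}. \tag{2}$$

**Proposition 2.** Basic calibration is accurate.

### 3.4 Regret Bounds

**Proposition 3.** With any accurate calibration routine,
$$\mathbb ER_T\le C\big(d\ell^{3/2}\sqrt T+n_1\ell+\mu_T\big).$$

**Theorem 1.** Let Assumption 1 hold with $s=1$, and let Assumption 2 hold. FE-GLCB with basic calibration makes $O(d^2\ell^5)$ records and satisfies
$$\mathbb ER_T\le C\big(d\ell^{5/2}\sqrt T+\mu_T\big).$$
It keeps $\tilde O(d^3)$ real numbers between rounds.

The only optimization problems involved are convex, namely the quasi-likelihood and the coefficients in (1). All proofs are in Appendix C.

## 4 Lower Bounds

The following bounds use $K=2$ and Bernoulli rewards. They hold even if there are no delays and the agent knows the context distribution.

**Theorem 2 (records are necessary).** For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For all large $T$ and all $d\ge c^{-1}\log T$, there are a link and a context distribution such that every agent with at most $cd/\log T$ records has
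$$\mathbb ER_T\ge c\,T^{1-\alpha}$$
for some $\|\theta\|\le\sqrt d$. For every $s$, the link satisfies Assumption 1 with $\kappa=1/32$ and with $L$ depending only on $s$.

In this construction, the reward difference between the two actions is a constant plus a function with only high Fourier degrees. Averages over forgotten contexts reveal almost nothing about it.

**Theorem 3 (further records help only slowly).** Let $g$ satisfy Assumption 1 and $g(0)=1/2$. There is a context distribution such that every $N$-record agent has
$$\mathbb ER_T\ge c\min\big\{T,\ d\sqrt T,\ T\sqrt{d/N}\big\}$$
for some $\|\theta\|\le\sqrt d$, where $c>0$ depends only on $\kappa$.

## 5 Extensions: Smooth Links

Basic calibration achieves (2) by making $\|\Delta\|_{L^2(\nu)}$ smaller than $d^{-1/2}$, which takes about $d^2$ records. However, (2) concerns only one direction $\phi$ at a time. About $d$ records would suffice for that if $\omega$ had no bias. Smoothness lets us remove most of the bias.

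Set
$$\delta=d^{-1/2}\ell^{-2},\qquad\eta=\delta^{1/s},\qquad N_0=\lceil d^{1+1/s}\ell^{10}\rceil,\qquad n_1=4d^6\ell^{17}.$$
Choose $\lambda_1,\dots,\lambda_s$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_kk^{-j}=0$ for $1\le j<s$. This is a Vandermonde system, so it has a solution. Define
$$h(p_1,\dots,p_s)=\sum_{k=1}^s\lambda_k\Big[\frac1k\sum_{i\le k}g(\tilde p_i)-g\Big(\frac1k\sum_{i\le k}\tilde p_i\Big)\Big],$$
where $\tilde p_i$ is $p_i$ clipped to $[p_1-2\eta,p_1+2\eta]$. For a design draw, put $Q=(x_ax_a^\top+x_bx_b^\top)/2$.

**Debiased calibration.**

1. **Sample.** In one survey stage, keep each design draw with probability $n_1w/(n\epsilon)$. Let $\hat\nu$ give mass $1/n_1$ to each kept draw.

2. **Form layers.** Let $\mathcal R$ be the set of all possible draws not yet assigned to a layer. While $\rho=\hat\nu(\mathcal R)>\delta^2$, start from $S=\mathcal R$ and repeat
$$\Sigma\leftarrow\frac{\delta^2}{d^2}I+\frac1\rho\int_SQ\,d\hat\nu,\qquad S\leftarrow\mathcal R\cap\{\operatorname{tr}(\Sigma^{-1}Q)\le2d\ell\}$$
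until the kept draws in $S$ stop changing. The final $S$ is a new layer, with parameters $(\rho,\Sigma)$.

3. **Estimate moments.** Run $B=s+s^2+\dots+s^{s+1}$ feedback stages. In each round, make a design draw and play $a$ or $b$ by a fair coin. If the draw lies in a layer, record it with probability $2N_0w/(n\epsilon\rho)$. Stop recording after $12N_0B\ell$ records. Each stage gives, for each layer, a vector
$$\hat M=\frac1{N_0}\sum_tX_tY_t+N_0^{-1/2}\Sigma^{1/2}\zeta .$$
The sum is over the used records of that layer, and $\zeta$ is a fresh standard Gaussian vector.

4. **Debias in each layer.** Write $\hat P[f]=\frac1{2\rho}\int_S(f(x_a)+f(x_b))\,d\hat\nu$, and define
$$\Phi(\vartheta)=\frac{\delta^2}{d^2}\vartheta+\hat P[x\,g(x^\top\vartheta)],\qquad\Gamma(\vartheta_1,\dots,\vartheta_s)=\hat P[x\,h(x^\top\vartheta_1,\dots,x^\top\vartheta_s)].$$
A level-$0$ estimate is $\Phi^{-1}(\hat M)$. A level-$(j+1)$ estimate is $\Phi^{-1}(\hat M+\Gamma(\vartheta_1,\dots,\vartheta_s))$, where the $\vartheta_i$ have level $j$. Each $\hat M$ is used only once. Form $s$ estimates of level $s$, and let $\bar\vartheta_k$ be the average of the first $k$.

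5. **Output.** Return $\omega=\sum_k\lambda_k/\psi_{\bar\vartheta_k}$ on each layer and $\omega=0$ elsewhere, with $\Omega=\sum_k|\lambda_k|$.

The correction $\Gamma$ estimates the Jensen gap $\mathbb E\Phi(\vartheta)-\Phi(\mathbb E\vartheta)$. Successive levels have nearly the same law, so this gap nearly cancels in the estimating equation. The added Gaussian noise gives dimension-free concentration for all Lipschitz functions of the moments.

**Theorem 4.** Under Assumptions 1 and 2, debiased calibration is accurate. With it, FE-GLCB makes $\tilde O(d^{1+1/s})$ records and satisfies
$$\mathbb ER_T\le\tilde O\big(d\sqrt T+d^6\big)+C\mu_T .$$

We have not optimized the term $d^6$, which comes from estimating the context distribution.

## 6 Conclusion

A generalized linear bandit needs to join only a few rewards to their contexts. These determine the local slopes of the link, and averages of the other rewards supply the remaining precision. Over smooth links, the number needed is $d^{1+o(1)}$ up to logarithmic factors.

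We leave two questions unsettled. With only two bounded derivatives, our bounds leave a gap between $d$ and $d^2$. Also, the link in Theorem 2 depends on $T$, so that theorem gives no lower bound for a particular link such as the logistic one.

## A Table of Parameters

| Notation | Meaning |
|---|---|
| $s,\kappa,L$ | order of the link and bounds on its derivatives |
| $\ell$, $n$ | logarithmic factor, stage length |
| $A,w,\epsilon$ | active set, width, bound on the mean width |
| $V,H$ | empirical and population design matrices |
| $\psi_\theta,\omega,\Delta$ | slope, estimate of its reciprocal, relative error |
| $\nu$ | law of a design draw, weighted by $w/\epsilon$ |

## B Auxiliary Results

We use the inequalities of Hoeffding, Bernstein and Freedman, the Gaussian concentration and Poincaré inequalities, and the following facts.

- **(F1)** Kashin's theorem [13]. There are $2d$ vectors with $\sum_jf_jf_j^\top=I$ for which (1) holds with a universal $\Lambda$. We pad this list with zero vectors.
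- **(F2)** [17, Corollary 3.3]. For a fixed symmetric $Z$ and a random symmetric $X$, $\mathbb E\operatorname{tr}e^{Z+X}\le\operatorname{tr}\exp(Z+\log\mathbb Ee^X)$.
- **(F3)** [18, Sections 2.6 and 2.14]. Consider functions bounded by $1$ whose subgraphs have VC dimension $v$. With probability $1-e^{-u}$, their means over $k$ iid samples are all within $C\sqrt{(v+u)/k}$ of their expectations.
- **(F4)** Let $y_i\in[0,1]$ be adapted, and let $\mathbb E_i$ denote expectation given the past. With probability $1-e^{-u}$, $\sum_i\mathbb E_iy_i\le2\sum_iy_i+2u$. This follows from $\mathbb E_ie^{-y_i}\le e^{-\mathbb E_iy_i/2}$ and Markov's inequality.

**Lemma 1.** Let $\xi_t$ be independent vectors with $\|\xi_t\|\le1$ and $\sum_t\|\mathbb E\xi_t\xi_t^\top\|\le v$. Let $\zeta$ be an independent standard Gaussian vector, and put $\Xi=\sum_t\xi_t+\zeta$. For every $1$-Lipschitz $f$ and every $u\ge1$,
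$$\mathbb P\big(|f(\Xi)-\mathbb Ef(\Xi)|>C_vu\big)\le4e^{-u},$$
where $C_v$ depends only on $v$.

*Proof.* Gaussian concentration controls $f(\Xi)-\mathbb E_\zeta f(\Xi)$. Consider the Doob martingale of $\mathbb E_\zeta f(\Xi)$. Its $t$-th increment is $a(\xi_t)-\mathbb Ea(\xi_t)$, where $a(y)=\mathbb E[\varphi(y+\zeta)-\varphi(\zeta)]$ for a $1$-Lipschitz $\varphi$ determined by the past. The increment is bounded by $2$, and
$$a(y)=\operatorname{Cov}\big(\varphi(\zeta),\,e^{y^\top\zeta-\|y\|^2/2}\big).$$
Let $\xi,\xi'$ be independent copies of $\xi_t$. Multiply this identity by $a(y)$, average over $y=\xi$, and apply Cauchy–Schwarz with $\operatorname{Var}\varphi(\zeta)\le1$. This gives
$$\big(\mathbb Ea(\xi)^2\big)^2\le\mathbb E\big[a(\xi)a(\xi')(e^{\xi^\top\xi'}-1)\big]=\sum_{k\ge1}\frac{\|\mathbb E[a(\xi)\xi^{\otimes k}]\|^2}{k!}.$$
Every scalar random variable $b$ satisfies $\|\mathbb E[b\xi]\|^2\le\|\mathbb E\xi\xi^\top\|\,\mathbb Eb^2$. Applying this to each entry of $a(\xi)\xi^{\otimes(k-1)}$ bounds each numerator by $\|\mathbb E\xi\xi^\top\|\,\mathbb Ea(\xi)^2$. Hence $\mathbb Ea(\xi)^2\le2\|\mathbb E\xi\xi^\top\|$. The conditional variances thus sum to at most $2v$, and Freedman's inequality finishes the proof. $\square$

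**Lemma 2 (jackknife).** Let $F$ be a function on $\mathbb R$ or $\mathbb R^2$ whose derivatives of order $s$ are bounded by a constant. Let $Z_i$ be iid, and let $\bar Z_k$ be the average of the first $k$. Then
$$\Big|\sum_k\lambda_k\mathbb EF(\bar Z_k)-F(\mathbb EZ_1)\Big|\le C\,\mathbb E\|Z_1-\mathbb EZ_1\|^s .$$

*Proof.* Expand $F$ about $\mathbb EZ_1$ to order $s-1$. The remainder satisfies the bound. In a monomial of degree $r\ge1$ in $\bar Z_k-\mathbb EZ_1$, only terms in which every index appears at least twice have nonzero mean. Its expectation is therefore a linear combination of the powers $k^{-j}$ with $r/2\le j\le r-1$. The weights $\lambda_k$ cancel these powers. $\square$

## C Missing Proofs

In the upper bounds we condition on the delays and the hash functions. This fixes the skipped phases, the rounds whose rewards are used, and all values of $\epsilon$. The contexts and rewards remain iid. Estimates are needed only from completed phases, so $n\le T$.

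### Proof of Proposition 1

Let $z_i,\sigma_i,\tau_i$ be the quantities of survey round $i$, and put $E_i=z_iz_i^\top/(n\tau_i)$. Then $H=\sum_i\mathbb E_iE_i$. The update rule gives $U_i\preceq V_{i-1}\preceq2U_i$. Moreover,
$$y_i:=\frac{\sigma_i^2}{n\tau_i}\le\frac{\sigma_i}{n}\le\frac{2d}{\sqrt n}\le\frac1\ell,\qquad\text{so }E_i\preceq U_i/\ell .$$
Since $\tau_i\ge\|z_i\|/\|V\|^{1/2}$, we have $\|V\|\le1+2\|V\|^{1/2}$. Hence $\|V\|\le6$, which gives the determinant bound.

**Property 1.** Round $i$ multiplies the determinant by at least $1+y_i/2\ge e^{y_i/3}$, so $\sum_iy_i\le3d\ell$. By (F4), $\sum_i\mathbb E_iy_i\le8d\ell$ whp. We have $\sigma_V\le\sigma_{U_i}$, and $\sigma^2/(\sigma+dw/\epsilon)$ increases with $\sigma$. Therefore $\mathbb E[\sigma_V^2/\tau_V]\le8d\ell$. Cauchy–Schwarz gives $(\mathbb E\sigma_V)^2\le8d\ell(\mathbb E\sigma_V+d)$, and the claim follows.

**Property 2.** Put $Z_i=\sum_{j\le i}(\frac12\mathbb E_jE_j-E_j)$ and $\Psi_i=\operatorname{tr}\exp(\ell U_i^{-1/2}Z_iU_i^{-1/2})$. For $0\preceq X\preceq I$ we have $\log\mathbb Ee^{-X}\preceq-\frac12\mathbb EX$. So (F2) gives $\mathbb E\Psi_1\le d$ and, for $i\ge2$,
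$$\mathbb E_i\Psi_i\le\operatorname{tr}\exp(\ell U_i^{-1/2}Z_{i-1}U_i^{-1/2})\le\Psi_{i-1}+d .$$
The last step holds because congruence by the contraction $U_{i-1}^{1/2}U_i^{-1/2}$ cannot increase the positive part of any ordered eigenvalue. Thus $\mathbb E\Psi_n\le nd$. By Markov's inequality, $Z_n\preceq U_n\preceq V$ whp, which implies $H\preceq4V$.

**Property 3.** In a Hilbert space, a centered $\xi$ with $\|\xi\|\le b$ satisfies
$$\mathbb E\cosh\|x+\xi\|\le\cosh\|x\|\cosh b .$$
Indeed, $\cosh\sqrt{\cdot}$ is convex and increasing. The variable $\|x\|^2+2\langle x,\xi\rangle+b^2$ dominates $\|x+\xi\|^2$, lies between $(\|x\|-b)^2$ and $(\|x\|+b)^2$, and has their midpoint as its mean.

The martingale $W_i=\sum_{j\le i}(E_j-\mathbb E_jE_j)\theta$ has increments of $U_i^{-1}$-norm at most $2/n$. These norms are predictable and decrease with $i$. Hence $\mathbb E\cosh(u\|W_n\|_{V^{-1}})\le e^{2u^2/n}$ for all $u>0$, and $\|W_n\|_{V^{-1}}\le\sqrt{8\ell/n}$ whp. Finally, $(V-H)\theta=W_n+V_0\theta$ and $\|V_0\theta\|_{V^{-1}}\le n^{-1/2}$. $\square$

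### Proof of Proposition 2

Let $v=\hat\vartheta-\theta$. First-order optimality and $\dot g\ge1$ give
$$\sum_t(X_t^\top v)^2\le\sum_t\big(Y_t-g(X_t^\top\theta)\big)X_t^\top v .$$
So the left side is at most the squared norm of the projection of the noise vector onto the column space of the design. By Hoeffding's inequality in an orthonormal basis of that space, this is at most $Cd\ell$ whp.

Let $F_v(x)=\min\{1,(x^\top v)^2\}$, which is $2$-Lipschitz in $v$. The ball of radius $2d$ has a $(1/n)$-net of size at most $e^{d\ell}$. At each net point, apply (F4) with $u=2d\ell$ to the variables $\mathbb I\{\text{recorded}\}F_v(X_t)$ of the $n/2$ used rounds. This gives, whp,
$$\frac{N_0}4\int\big(F_v(x_a)+F_v(x_b)\big)\,d\nu\le Cd\ell .$$
We have ignored the cap on records, which is reached with probability at most $e^{-N_0}$.

Since $\dot g$ is bounded and Lipschitz, $\Delta^2\le(\psi_{\hat\vartheta}-\psi_\theta)^2\le C(F_v(x_a)+F_v(x_b))$. Therefore $\|\Delta\|_{L^2(\nu)}^2\le C/(d\ell^3)$, and (2) follows for large $C_0$. $\square$

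### Proof of Proposition 3

Call a context *good* if $A(c)$ contains an optimal action and $|(x_a-x_b)^\top\theta|\le w(c)$ for all $a,b\in A(c)$. We claim that, except with probability $2m/T^2$, phase $m$ starts with $\mathbb Ew\le\epsilon$ and with bad contexts of total probability at most $m/T^2$. This holds initially, and skipped phases preserve it. Consider a phase that is not skipped.

**Step 1: estimation error.** Given the survey and the calibration, $\bar Y_{j,+}-\bar Y_{j,-}$ has mean $\bar{\mathbb E}[q_j(y)\psi_\theta z^\top\theta]$. By (1), $\hat\theta$ has conditional mean
$$\tilde\theta=V^{-1}\bar{\mathbb E}\big[(1+\Delta)zz^\top/\tau\big]\theta .$$
Fix $v$ with $\|v\|_{V^{-1}}=1$ and let $u=V^{-1}v$. Then
$$v^\top(\hat\theta-\theta)=v^\top(\hat\theta-\tilde\theta)+u^\top(H-V)\theta+\bar{\mathbb E}\Big[\Delta\,\frac{(u^\top z)(z^\top\theta)}\tau\Big].$$
Each bin has at least $n/(32d)$ rewards, and $\sum_j(v^\top V^{-1/2}f_j)^2=1$. Hoeffding's inequality therefore bounds the first term by $C\sqrt{\ell/n}$ whp. Proposition 1 bounds the second in the same way.

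In the third term, $|u^\top z|\le\tau$, so bad contexts contribute at most $Cm/T^2\le C/\sqrt n$. Good contexts contribute $\epsilon\int\phi\Delta\,d\nu$, where $\phi=\mathbb I_{\rm good}(u^\top z)(z^\top\theta)/(\tau w)$. Since $w/\tau\le\epsilon/d$,
$$\|\phi\|_{L^2(\nu)}^2\le\frac1\epsilon\bar{\mathbb E}\frac{w(u^\top z)^2}{\tau^2}\le\frac{u^\top Hu}d\le\frac4d .$$
By (2), this contribution is at most $\epsilon/(72d\ell)$ whp. Altogether, $|v^\top(\hat\theta-\theta)|\le\beta$ whp for a suitable $C_1$.

**Step 2: elimination.** Apply Step 1 to the at most $K^2$ differences of active features of an independent context. By Markov's inequality, except with probability $T^{-2}$, the bounds
$$|(x_a-x_b)^\top(\hat\theta-\theta)|\le\beta\sigma_V(c)\qquad(a,b\in A(c))$$
hold outside a set of contexts of probability $T^{-2}$. Where they hold, active optimal actions survive, and any two survivors have true scores within $2\beta\sigma_V(c)$. Also, $\mathbb E[2\beta\sigma_V]\le18d\ell\beta$ by Proposition 1. This proves the claim.

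**Step 3: summation.** By the claim, the conditional expected regret is at most $C\sum_mn_m\epsilon_m$. Let $I_m$ indicate that phase $m$ is skipped. The update rule gives
$$n_{m+1}\epsilon_{m+1}\le\tfrac12n_m\epsilon_m+Cd\ell^{3/2}\sqrt{n_m}+2n_1+2n_mI_m .$$
Hence
$$\sum_mn_m\epsilon_m\le C\Big(d\ell^{3/2}\sqrt T+n_1\ell+\sum_mn_mI_m\Big),$$
where the last sum omits the final phase.

Now remove the conditioning. By Chebyshev's inequality and a union bound, some bin is underfilled with probability at most $Cd^2/n_m$. This costs $Cd^2\ell$ in total.

If a stage of phase $m$ is late, then $G_T^*>n_m/2$. So the $n_m$ of late phases sum to at most $4G_T^*$. A late stage also contains more than $n_m/4$ delays exceeding $n_m/4$. By Markov's inequality, this has probability at most $4\sup_t\mathbb P(D_t>n_m/4)$. Finally, since the $n_m$ double,
$$\sum_mn_m\sup_t\mathbb P(D_t>n_m/4)\le8\sum_{k<T}\sup_t\mathbb P(D_t>k).$$
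Late phases therefore cost at most $C\mu_T$. $\square$

### Proof of Theorem 1

Combine Propositions 2 and 3 with $R_T\le T$ and $\min\{T,d^2\ell^5\}\le d\ell^{5/2}\sqrt T$. There are at most $\ell$ phases, each with at most $3N_0$ records.

By the determinant bound, a phase has $O(d\ell)$ distinct matrices $U_i$, which are stored with their multiplicities. A record needs only its time stamp and played feature. The hash can be a random affine map over $\mathbb F_2$, and each bin needs one sum and one counter. The functions $A$ and $w$ are evaluated from the triples $(\hat\theta,V,\beta)$ of earlier phases. The total is $\tilde O(d^3)$ numbers. $\square$

### Proof of Theorem 2

**Step 1: a code.** Let $k$ be the least integer with $k\equiv2\pmod4$ and $k\ge\alpha\log_2T$. Fix $b\in(0,1/32]$ with $b\log(e/b)\le1/1024$, and an integer $q$ with $q^b/2\ge2^{4/\alpha}$. A word in $[q]^k$ agrees in more than $bk$ places with at most $2^kq^{k-bk}$ words. Greedy selection therefore gives $\mathcal C\subseteq[q]^k$ with $|\mathcal C|\ge T^4$ whose words pairwise agree in at most $bk$ places.

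For $u$ uniform on $\{\pm1\}^{k\times q}$ and $\mathbf i\in\mathcal C$, put $\bar u_{\mathbf i}=\frac1k\sum_lu_{l,i_l}$. It takes values in $\mathcal G=\frac2k\mathbb Z\cap[-1,1]$.

**Step 2: the link.** Fix a smooth $g_0$ with $1\le\dot g_0\le2$ that equals $\max\{p,2p\}$ for $|p|\ge1/8$. Put
$$p_1(r)=2r-\tfrac14,\qquad p_2(r)=r+\tfrac14,\qquad\chi(r)=g_0(p_1(r))-g_0(p_2(r))+\tfrac34 .$$
Then $|\chi|\le4$ on $[-1,1]$, and $\chi=0$ on $[-1/16,1/16]$. By Hoeffding's inequality, every Fourier coefficient of $u\mapsto\chi(\bar u_{\mathbf i})$ is at most $8e^{-k/512}$ in absolute value.

The part of degree at most $bk$ is symmetric in the $k$ signs involved, so it has the form $\chi_0(\bar u_{\mathbf i})$. It has at most $e^{k/1024}$ terms, so $|\chi_0|\le8e^{-k/1024}$.

Fix a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$, and define
$$g(p)=\frac12+\frac1{16}\Big(g_0(p)-\sum_{r\in\mathcal G}\chi_0(r)\,\varphi\big(k(p-p_1(r))\big)\Big).$$
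The bumps have disjoint supports, and their $j$-th derivatives are $O_j(k^je^{-k/1024})$. For large $T$, the link therefore has the stated derivative bounds and maps $[-9/4,7/4]$ into $[0,1]$.

Each $k(p_2(r')-p_1(r))$ with $r,r'\in\mathcal G$ is an odd integer, so the bumps vanish at every $p_2(r')$. Thus
$$g(p_1(\bar u_{\mathbf i}))-g(p_2(\bar u_{\mathbf i}))=-\tfrac3{64}+F_{\mathbf i}(u),\qquad F_{\mathbf i}=\tfrac1{16}(\chi-\chi_0)(\bar u_{\mathbf i}).$$
The $F_{\mathbf i}$ have mean zero and norm at most $1$. They are orthogonal, because each has only degrees above $bk$ and two codewords share at most $bk$ signs.

**Step 3: the instances.** Use $B=\lfloor d/(kq+2)\rfloor$ disjoint blocks of coordinates. A context is a uniform block $j$ together with a uniform $u$. Its features are supported on block $j$, where
$$x_1=\frac{(1,0,2u/\sqrt{kq})}{\sqrt5},\qquad x_2=\frac{(0,1,u/\sqrt{kq})}{\sqrt5}.$$
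A block *planted* with $\mathbf i$ has scores $p_a(\bar u_{\mathbf i})$. This requires two bounded intercepts and $k$ entries of $\theta$ equal to $\sqrt{5q/k}$. A *null* block uses only the intercepts, chosen so that action $a$ has constant mean reward $\mathbb Eg(p_a(\bar u_{\mathbf i}))$. This mean does not depend on $\mathbf i$. In all cases $\|\theta\|^2\le CqB\le d$ for large $T$.

Independently, make each block null with probability $1/2$, and otherwise plant a uniform codeword.

**Step 4: indistinguishability.** Fix $j$ and the other blocks. Let $\mathbb P^0$ and $\mathbb P^{\mathbf i}$ be the laws of the agent's retained history when block $j$ is null or planted with $\mathbf i$. Given the past, let $\pi_t(u)$ be the probability of action $1$ at context $(j,u)$. Let $r_t$ be the probability of a record in block $j$.

Survey rounds have the same conditional law under both measures. In a feedback round, the flag and the recorded tuple have the same law, and the mean rewards differ by $\mathbb E_u[\pi_tF_{\mathbf i}]/B$. So the probabilities of "no flag and reward $1$" differ by at most $r_t+|\mathbb E_u\pi_tF_{\mathbf i}|$. The one-step total variation distance is thus at most $2r_t+|\mathbb E_u\pi_tF_{\mathbf i}|$.

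By Bessel's inequality, the last term averages to at most $T^{-2}$ over $\mathbf i$. Summing the one-step distances under $\mathbb P^0$ gives
$$\frac1{|\mathcal C|}\sum_{\mathbf i}\mathrm{TV}(\mathbb P^0,\mathbb P^{\mathbf i})\le2\,\mathbb E^0N_j+\frac1T,$$
where $N_j$ counts the records in block $j$. Block $j$ is null with probability $1/2$. So, averaged over $j$ and the other blocks, the right side is at most $4N/B+1/T$. This is at most $1/4$ when $N\le B/32$.

**Step 5: regret.** Define
$$\mathcal L_{\mathbf i}=\sum_t\mathbb E_u\big[\pi_t\mathbb I\{|\bar u_{\mathbf i}|\le\tfrac1{16}\}+(1-\pi_t)\mathbb I\{\bar u_{\mathbf i}=1\}\big].$$
Each mistake counted here costs at least $1/100$. Hence block $j$ contributes at least $\mathbb E^{\mathbf i}\mathcal L_{\mathbf i}/(100B)$ to the regret when $\mathbf i$ is planted.

For $\mathbf i\ne\mathbf i'$, fixing $\bar u_{\mathbf i}=1$ fixes at most $k/32$ of the signs in $\bar u_{\mathbf i'}$. For large $k$, it follows that
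$$\mathcal L_{\mathbf i}+\mathcal L_{\mathbf i'}\ge T\,\mathbb P\big(\bar u_{\mathbf i}=1,\ |\bar u_{\mathbf i'}|\le\tfrac1{16}\big)\ge T2^{-k-1}.$$
On every history, at most one codeword therefore has $\mathcal L_{\mathbf i}<T2^{-k-2}$. By Step 4, the planted codeword has this property with average probability at most $1/|\mathcal C|+1/4\le1/2$. Summing over blocks, the Bayes regret is at least $T2^{-k}/1600\ge cT^{1-\alpha}$. Finally, $B/32\ge cd/\log T$ for small $c$. $\square$

### Proof of Theorem 3

Let the context be a uniform $j\in[d]$, with $x_1=e_j$ and $x_2=0$. Choose $g(\theta_j)=1/2\pm\gamma$ with independent uniform signs, where $\gamma\le\min\{\kappa,1/4\}$. Then $\|\theta\|\le\sqrt d$.

In a feedback round, let $r_j$ and $u_j$ be the probabilities of context $j$ with and without a record, and put $u=\sum_ju_j$. Flipping sign $j$ changes the mean reward given no record by at most $2\gamma u_j/u$. The one-step Kullback–Leibler divergence is therefore at most $C\gamma^2(r_j+u_j^2/u)$. Survey rounds contribute nothing.

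Since $u_j\le1/d$, we have $\sum_ju_j^2/u\le1/d$. The total divergence, averaged over $j$, is thus at most $C\gamma^2(N/d+T/d^2)$. Take $\gamma=c\min\{1,d/\sqrt T,\sqrt{d/N}\}$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

The time-averaged probability of action $1$ at context $j$ is a $[0,1]$-valued function of the history. So the wrong action has average probability at least $1/4$, and the Bayes regret is at least $\gamma T/4$. $\square$

### Proof of Theorem 4

**Step 1: the layers.** While a layer is being formed, $S$ and $\Sigma$ decrease. By concavity of $\log\det$, removing $\hat\nu$-mass $t\rho$ lowers $\log\det\Sigma$ by at least $2d\ell t$. The total possible decrease is at most $d\log(1+d^2/\delta^2)\le d\ell$. Each layer therefore takes at least half of the remaining mass.

Whp, $\hat\nu$ has total mass at most $2$. Then there are at most $\ell$ layers, and their values of $\rho$ sum to at most $4$. Every feature $x$ of a draw in a layer satisfies
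$$\|x\|_{\Sigma^{-1}}^2\le4d\ell. \tag{3}$$

Consider the functions $f\mathbb I_S$ bounded by $1$, where $S$ is an intersection of at most $\ell$ halfspaces in $Q$. Let $f$ range over the span of $1$, the entries of $Q$, and the entries of $x_ag(x_a^\top\theta)+x_bg(x_b^\top\theta)$. Their subgraphs are Boolean combinations of $O(\ell)$ sets from classes of VC dimension $O(d^2)$. They therefore have VC dimension $O(d^2\ell^2)$.

Apply (F3) given the number of kept draws, and Bernstein's inequality to that number. Whp, $\nu$ and $\hat\nu$ agree on all these functions to within $d^{-2}\ell^{-7}$. We condition on such a sample. In particular, the draws outside all layers have $\nu$-mass at most $2\delta^2$.

Fix a layer. Define $P$ like $\hat P$, with $\nu$ in place of $\hat\nu$, and let $M=P[x\,g(x^\top\theta)]$. From (3) and $\rho>\delta^2$ we get
$$P[1]\le2,\qquad P[xx^\top]\preceq2\Sigma,\qquad\|\Phi(\theta)-M\|_{\Sigma^{-1}}\le2\delta. \tag{4}$$
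The recording probabilities are at most $1$, since $n\epsilon\ge n_1\ge2N_0/\delta^2$. The expected number of records is at most $4N_0B\ell$. So whp the cap is not reached, and we analyze the routine without it.

**Step 2: concentration.** Measure parameters in $\|\cdot\|_\Sigma$ and moments in $\|\cdot\|_{\Sigma^{-1}}$. The Jacobian of $\Phi$ is symmetric and dominates $\Sigma$. Hence $\Phi$ is a bijection and $\Phi^{-1}$ is $1$-Lipschitz.

On the convex set where no clipping occurs, the partial derivatives of $h$ are combinations of differences of $\dot g$ at points within $4\eta$ of each other. So $h$ is $C\eta$-Lipschitz everywhere. Also $|h|\le C\eta$. Since $\|\hat P[xf]\|_{\Sigma^{-1}}^2\le\hat P[f^2]$, the map $\Gamma$ is $C\eta$-Lipschitz and bounded by $C\eta$.

The $B$ vectors $\hat M$ of this layer are iid with mean $M$. Let $\Xi$ concatenate the vectors $\sqrt{N_0}\,\Sigma^{-1/2}\hat M$. By (3) and (4), $\Xi$ satisfies the hypotheses of Lemma 1 with $v=2B$. Every estimate is a $(C/\sqrt{N_0})$-Lipschitz function of $\Xi$.

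Let $\vartheta$ be a level-$s$ estimate and $\bar\vartheta=\mathbb E\vartheta$. Since $N_0\ge d\ell^6/\eta^2$, Lemma 1 and (3) give, for every feature $x$ in the layer,
$$\mathbb P\big(|x^\top(\vartheta-\bar\vartheta)|>\eta\big)\le4e^{-\ell},\qquad\mathbb E|x^\top(\vartheta-\bar\vartheta)|^k\le C\eta^k\quad(k\le2s). \tag{5}$$

**Step 3: bias.** Let $W_j$ be the Wasserstein-$1$ distance between the laws of levels $j$ and $j+1$. Use the same $\hat M$ for both, and couple the arguments of $\Gamma$ optimally and independently. This gives $W_0\le C\eta$ and $W_j\le C\eta W_{j-1}$. Hence $W_{s-1}\le C\eta^s=C\delta$.

Let $\vartheta_1,\dots,\vartheta_s$ be independent copies of $\vartheta$. Take expectations in the equation defining level $s$, and replace its level-$(s-1)$ arguments by these copies. We obtain
$$\mathbb E\Phi(\vartheta)=M+\mathbb E\Gamma(\vartheta_1,\dots,\vartheta_s)+O(\delta). \tag{6}$$

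By (5) and Cauchy–Schwarz, removing the clipping changes $\mathbb Eh(x^\top\vartheta_1,\dots,x^\top\vartheta_s)$ by at most $C\eta e^{-\ell/2}\le C\delta$. Lemma 2 then gives, uniformly over the layer,
$$\mathbb Eh(x^\top\vartheta_1,\dots,x^\top\vartheta_s)=\mathbb Eg(x^\top\vartheta)-g(x^\top\bar\vartheta)+O(\delta).$$
Thus $\mathbb E\Gamma(\vartheta_1,\dots,\vartheta_s)=\mathbb E\Phi(\vartheta)-\Phi(\bar\vartheta)+O(\delta)$. Substituting in (6) gives $\Phi(\bar\vartheta)=M+O(\delta)$. By (4) and the Lipschitz property of $\Phi^{-1}$,
$$\|\bar\vartheta-\theta\|_\Sigma\le C\delta. \tag{7}$$

**Step 4: accuracy.** As a function of the two scores $(x_a^\top\vartheta,x_b^\top\vartheta)$, the reciprocal $1/\psi_\vartheta$ has bounded derivatives up to order $s$. By Lemma 2 and (5), $\mathbb E\omega=1/\psi_{\bar\vartheta}+O(\delta)$ on the layer.

By (4), the map $\vartheta\mapsto\mathbb I_S/\psi_\vartheta$ is $C\sqrt\rho$-Lipschitz into $L^2(\nu)$. Together with (7), this shows that $\int_S\phi\Delta\,d\nu$ has mean at most $C\delta\sqrt\rho\,\|\phi\mathbb I_S\|_{L^2(\nu)}$ in absolute value. It also shows that this integral is a Lipschitz function of $\Xi$, with constant $C\sqrt{\rho/N_0}\,\|\phi\mathbb I_S\|_{L^2(\nu)}$. Since $\ell/\sqrt{N_0}\le\delta$, Lemma 1 gives
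$$\Big|\int_S\phi\Delta\,d\nu\Big|\le C\delta\sqrt\rho\,\|\phi\mathbb I_S\|_{L^2(\nu)}\quad\text{whp}.$$

Sum over the layers using Cauchy–Schwarz. Outside the layers, $\Delta=-1$ on a set of mass at most $2\delta^2$. Hence $|\int\phi\Delta\,d\nu|\le C\delta\|\phi\|_{L^2(\nu)}$ whp, which implies (2) for large $C_0$.

Proposition 3 now gives the regret bound. The total number of records is at most $12N_0B\ell^2=\tilde O(d^{1+1/s})$. $\square$
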